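# Half a Derivative: The Limit of Joint Inference on Derivatives and Integrals with Stationary Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process fitted to a noisy curve induces a posterior for the derivatives and integrals of that curve. We ask whether one such posterior can estimate derivatives at the optimal rate under unknown smoothness and also give valid credible intervals for definite integrals. We settle this question in equispaced Gaussian regression for all mixtures of centered stationary Gaussian processes, with an arbitrary hyperprior on the covariance function. Both aims can be met over Hölder exponents in $[a,b]$ if and only if $b<a+1/2$. Above this threshold, every adaptive prior in the class violates the Bernstein–von Mises theorem at generic curves for almost every interval of integration, and its coverage is arbitrarily low on short fixed intervals. The proof rests on a delocalization inequality for arbitrary stationary Gaussian sequences. A Matérn prior with inferred amplitude attains the threshold. Above it, the worst-case error of this prior for an integral has exact order $\log n/\sqrt n$.

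## 1 Introduction

An experiment that records acceleration is often run to learn about jerk, velocity and position. Jensen and Hoffmann (2026) treat these quantities as one *differential ensemble*. A Gaussian process prior is placed on the observed curve, the *anchor*. Its covariance parameters are inferred from the data, and all derivatives and integrals are read from the resulting posterior. Their convergence theory holds the hyperparameters and the data fixed. It leaves open whether the joint inference is reliable once the covariance is learned.

The two sides of the ensemble make different demands. Derivatives require smoothing at a resolution that matches the unknown regularity of the curve. Integrals can be estimated at rate $n^{-1/2}$ without smoothing, and their credible intervals require a smoothing bias below that order. One might expect a rich enough hyperprior, on amplitude, length-scale, smoothness or the whole spectral density, to satisfy both demands. We show that no hyperprior does so over a smoothness range of half a derivative or more.

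There are three contributions.

1. We determine exactly when a hierarchical stationary anchor can combine adaptive derivative estimation with honest intervals for integrals (Theorem 1).
2. We show that above the threshold the failure occurs at fixed curves and fixed intervals, for every adaptive prior in the class (Theorem 2). No entropy, tail or spectral condition is imposed on the hyperprior.
3. We give a Matérn anchor that attains the threshold and find its exact loss above it (Theorem 3).

### 1.1 Related work

Hierarchical and empirical Bayes Gaussian processes adapt to the smoothness of the curve (van der Vaart and van Zanten, 2009; Szabó et al., 2013). Liu and Li (2026) obtain nearly optimal adaptive rates for derivatives. Recent work on the Hilbert space approximation sharpens kernel errors and extends posterior convergence to function spaces (Zhu and Li, 2026; Jensen, 2026). Our results concern the exact posterior that these approximations target.

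Bickel and Ritov (2003) introduced the plug-in property, under which a rate-optimal curve estimator also estimates functionals efficiently. For fixed Gaussian priors, Bernstein–von Mises theorems hold under conditions that tie the prior to the smoothness of the truth (Knapik et al., 2011; Castillo and Rousseau, 2015). A shift of half a derivative between the best priors for a curve and for its linear functionals already appears in Knapik et al. (2011).

The closest results are counterexamples for particular adaptive procedures. Rivoirard and Rousseau (2012) treat the distribution function under a randomly truncated series prior, and Castillo and Rousseau (2015) treat random histograms. Szabó (2014) treats an empirical Bayes choice of Gaussian regularity. These examples leave open whether a better hyperprior removes the bias. Likewise, the lower bounds for spatial adaptation in Agapiou and Wang (2024) and Ročková and Rousseau (2024) cover single Gaussian priors or specific hierarchies.

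The two aims are compatible outside our class. Giné and Nickl (2009) achieve both with a frequentist density estimator. Wavelet priors achieve both in white noise, up to logarithmic factors in the rate (Ray, 2017; Agapiou and Castillo, 2024).

Our proofs use the standard testing and evidence arguments of Ghosal and van der Vaart (2017), and they iterate the prior mass comparison used by Castillo (2008). The shift argument that starts the proof of Lemma 1 is a discrete form of the leverage bounds of Borwein and Erdélyi (2000) and Avron et al. (2019).

Section 2 states the results, Section 3 applies them to two standard anchors, and Section 4 discusses their scope. All main proofs are in the Supplementary Material.

## 2 Methods

**Notation.** The design points are $x_i=i/n$, $i=1,\dots,n$. In matrix expressions a function stands for its vector of values at these points. We write $|v|$ for the Euclidean norm and $A[v]=v^\top Av$. The norms $\|\cdot\|_2$, $\|\cdot\|_\infty$, $\|\cdot\|_{H^1}$ and the Hölder spaces $C^\beta$ refer to $[0,1]$. The Banach space $c^a$ is the closure of the polynomials in $C^a$, and it contains $C^\infty$. A property is *generic* if it holds on a dense $G_\delta$ subset of $c^a$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$ or on running indices.

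### 2.1 Hierarchical stationary ensembles

We observe
$$Y_i=f^*(x_i)+\varepsilon_i,\qquad \varepsilon_i\ \text{independent } N(0,1).$$
Fix an integer ensemble order $r$ and real numbers $a,b$ with $1\le r<a\le b$. Fix also $\alpha\in(0,1)$.

**Definition 1 (Hierarchical stationary anchor).** A hierarchical stationary anchor is a prior $\Pi=\int\Pi_\theta\,H(d\theta)$, where each $\Pi_\theta$ is the law of a centered stationary Gaussian process on $\mathbb R$ with $C^r$ paths. The hyperprior $H$ is any probability measure on any parameter space. Unless stated otherwise, $\Pi$ does not depend on $n$.

The anchor $f=f_0$ generates derivative levels $f_{-q}=f^{(q)}$ and integral levels $f_p$, with $f_p'=f_{p-1}$. We take the integration constants $f_p(0)$ to be known, and set them to zero. For $0\le s<t\le1$ the integral targets are
$$\Delta_p(f)=f_p(t)-f_p(s)=\int_0^1\psi f,\qquad 
\psi(u)=\begin{cases}\mathbf 1_{(s,t]}(u),&p=1,\\[2pt] \dfrac{(t-u)_+^{p-1}-(s-u)_+^{p-1}}{(p-1)!},&p\ge2.\end{cases}$$
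The first target, $\Delta_1(f)=\int_s^tf$, is the same for any treatment of the constants.

Let $I_p$ be the equal-tailed credible interval. It consists of those $z$ for which $\Pi(\Delta_p\le z\mid Y)$ and $\Pi(\Delta_p\ge z\mid Y)$ are both at least $\alpha/2$. The *Bernstein–von Mises property* holds if the Kolmogorov distance between the posterior law of $\sqrt n(\Delta_p-\psi^\top Y/n)$ and $N(0,\|\psi\|_2^2)$ tends to zero in probability.

**Definition 2 (Adaptation and honesty).** The prior is *adaptive on $[a,b]$* if, for all $\beta\in[a,b]$, $q=0,\dots,r$, $R<\infty$ and $L_n\to\infty$,
$$\sup_{\|f^*\|_{C^\beta}\le R}\mathbb E_{f^*}\Pi\Big(\|(f-f^*)^{(q)}\|_2>L_n\,n^{-\frac{\beta-q}{2\beta+1}}\,\Big|\,Y\Big)\to0 .$$
Level $p$ is *honest on $C^a$* if, for all $s<t$ and $R<\infty$,
$$\liminf_{n\to\infty}\ \inf_{\|f^*\|_{C^a}\le R}\mathbb P_{f^*}\big(\Delta_p(f^*)\in I_p\big)\ge1-\alpha.\tag{1}$$

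The rates in this definition are the minimax rates. Honesty places no restriction on the length of the intervals.

**Theorem 1 (Half a derivative).** *There exists a hierarchical stationary anchor that is adaptive on $[a,b]$ and whose first integral level is honest on $C^a$ if and only if*
$$b<a+\tfrac12 .$$
*If $b\ge a+1/2$, then for every adaptive hierarchical stationary anchor the infimum over $s,t,R$ of the left side of (1), with $p=1$, is zero.*

Necessity is proved in Section S.2. Sufficiency is part of Theorem 3.

### 2.2 The obstruction

The source of the failure is a spike of width $1/M$ and height a small multiple of $M/\sqrt n$. Its integral is of order $n^{-1/2}$, and fitting it gains a small multiple of $M$ in log likelihood. A stationary process can resolve one cell of width $1/M$ only by resolving a comparable fraction of all $M$ cells, which costs more than this gain. An adaptive prior offers a smooth explanation at cost $n^{1/(2b+1)}$, so it ignores the spike once $M$ is larger than that. The spike has bounded $C^a$ norm when $M\lesssim n^{1/(2a+2)}$. The two ranges meet exactly when $b\ge a+1/2$.

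The next inequality makes the cost of resolving one cell precise, uniformly over covariance functions.

**Lemma 1 (Stationary delocalization).** *Let $Z_1,\dots,Z_m$ be consecutive terms of any centered stationary Gaussian sequence. Let $1\le j\le m$ and $d=\min(j,m+1-j)$. For all $R,y>0$,*
$$\mathbb P\Big(\sum_{i=1}^mZ_i^2\le R,\ Z_j^2\ge y\Big)\le\exp\Big(-\frac{dy}{2R}\Big).$$

The bound does not involve the covariance, so it survives integration over any hyperprior. This gives the following statement about posteriors.

**Proposition 1 (Spikes are not recovered).** *Let $\Pi$ be a hierarchical stationary anchor, possibly depending on $n$. Fix a polynomial $g$, $\eta\in(0,1]$ and $\gamma\in(0,1/2)$. Let $\ell=\ell_n$ be positive integers with $M=n/\ell\to\infty$, and let $h=h_n$ be functions. Suppose that for large $n$*
$$\Pi(|f-g|^2\le\eta M)\ge e^{-\eta M},\qquad |h|^2\le\eta M .$$
*If $B=B_n$ is a block of $\ell$ consecutive design points in $[\gamma,1-\gamma]$, then*
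$$\mathbb E_{g+h}\,\Pi\Big(\Big|n^{-1/2}\sum_{x\in B}(f-g)(x)\Big|>36\,\gamma^{-1/2}\eta^{3/4}\,\Big|\,Y\Big)\to0 .$$

The corresponding sum for the true curve can be as large as $\eta^{1/2}$. For small $\eta$, the posterior therefore recovers only a small fraction of the spike on $B$.

The remaining argument needs only two consequences of adaptation.

**Assumption 1 (Prior mass and weak regularity).**

(i) For every polynomial $g$ there is $C_g$ such that, for large $n$,
$$\Pi\big(|f-g|^2\le C_gn^{1/(2b+1)}\big)\ge\exp\big(-C_gn^{1/(2b+1)}\big).$$

(ii) For every $f^*\in C^a$, $\ \mathbb E_{f^*}\Pi(\|f\|_{H^1}>n^{1/4}\mid Y)\to0$.

**Proposition 2 (Adaptation forces prior mass).** *A hierarchical stationary anchor that is adaptive on $[a,b]$ satisfies Assumption 1, with (ii) holding uniformly on balls of $C^a$.*

**Theorem 2 (Failure at fixed curves).** *Let $b>a+1/2$, and let $\Pi$ be a hierarchical stationary anchor, possibly depending on $n$, that satisfies Assumption 1. For every $s\in[0,1)$ and almost every $t\in(s,1)$, the following hold for generic $f^*\in c^a$.*

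*(i) The Bernstein–von Mises property fails for $\int_s^tf$.*

*(ii) With a constant $C_\alpha$ that depends only on $\alpha$,*
$$\liminf_{n\to\infty}\ \mathbb P_{f^*}\Big(\int_s^tf^*\in I_1\Big)\le C_\alpha\,\frac{(t-s)^{1/4}}{\min(t,1-t)^{1/2}} .$$

Lemma 1 and the propositions are proved in Section S.1, and Theorem 2 in Section S.2.

### 2.3 A Matérn anchor that attains the threshold

Put $\mu=b+1/2$. Let $C$ be the Matérn covariance of smoothness $b$ with spectral density $(1+\omega^2)^{-\mu}$. Infer its amplitude through
$$f\mid j\sim\mathcal{GP}(0,\tau_jC),\qquad \tau_j=2^{2\mu j},\qquad H(\{j\})=2^{-j-1},\quad j=0,1,\dots\tag{2}$$

**Theorem 3 (The Matérn ensemble).** *The prior (2) has the following properties.*

*(i) It is adaptive on $[a,b]$.*

*(ii) Suppose that $p=1$ and $b<a+1/2$, or that $p\ge2$. For all $s<t$, the Bernstein–von Mises property holds and the coverage of $I_p$ tends to $1-\alpha$, uniformly on balls of $C^a$.*

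*(iii) For every $b\ge a$, the posterior of $\Delta_1$ contracts at rate $\log n/\sqrt n$, uniformly on balls of $C^a$.*

*(iv) If $b>a+1/2$ and $0\le s<t<1$, there is $c>0$ such that, for generic $f^*\in c^a$,*
$$\limsup_{n\to\infty}\ \mathbb E_{f^*}\Pi\Big(\int_s^t(f-f^*)<-c\,\frac{\log n}{\sqrt n}\,\Big|\,Y\Big)=1 .$$
*In particular, the coverage of $I_1$ tends to zero along a subsequence.*

The proof is in Section S.3.

## 3 Application – Two standard anchors

**Matérn 7/2.** Jensen and Hoffmann (2026) use this kernel for acceleration in their crash analysis. Consider its idealized version (2), with $r=2$ and $b=7/2$. Jerk and snap are estimated adaptively, and position intervals are honest on $C^a$ for every $a>2$ when the initial state is known. Intervals for a change in velocity are honest when $a>3$. When $2<a<3$, their coverage tends to zero along a subsequence at generic curves. By Theorem 1, no stationary replacement for this prior restores coverage while keeping the same adaptive rates.

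**Squared exponential.** Let $f(x)=W(Ax)$, where $W$ has a squared exponential covariance and $A$ has a gamma distribution. Theorem 3.1 of van der Vaart and van Zanten (2009) gives
$$\Pi(\|f-f^*\|_\infty\le\epsilon_n)\ge e^{-n\epsilon_n^2}$$
for $f^*\in C^\beta$, where $\epsilon_n$ is a multiple of $n^{-\beta/(2\beta+1)}$ times a power of $\log n$. Hence Assumption 1(i) holds for every $b$.

On $\{A\le n^{1/6}\}$, the variances of $f(x)$ and $f'(x)$ are $O(n^{1/3})$. Jensen's inequality then bounds $\mathbb E\exp(c\|f\|_{H^1}^2/n^{1/3})$ for small $c$. Together with the gamma tail, this gives $\Pi(\|f\|_{H^1}>n^{1/4})\lesssim\exp(-c'n^{1/6})$. The evidence bound (S1) below yields Assumption 1(ii) for every $a\ge3$. Thus the conclusions of Theorem 2 hold for this prior at curves of arbitrarily high Hölder smoothness.

## 4 Discussion

In the simulations of Jensen and Hoffmann (2026), the integral levels are the easiest part of the ensemble. Those simulations average over curves drawn from a stationary process. For fixed curves, the first integral limits how much adaptation a stationary ensemble can support. The limit belongs to the exact posterior, so improving a basis approximation cannot remove it.

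The results assume an equispaced design and known noise variance. The constant $C_\alpha$ produced by the proof is large, so the universal coverage bound is informative only for very short intervals. Theorem 2(i) and Theorem 3(iv) apply to intervals of any length. At a fixed curve, the failures are proved along subsequences of sample sizes. At $b=a+1/2$ we prove failure of honesty only.

Within this model, wider adaptation with honest integrals requires a change to one of the premises. One can use a nonstationary anchor, as the wavelet priors of Section 1.1 do, or estimate the integrals separately from the curve.

## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52.

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*.

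Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Giné, E. and Nickl, R. (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields* 143.

Jensen, A. K. (2026). Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.

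Jensen, A. K. and Hoffmann, A. G. (2026). Gaussian process differential ensembles for joint inference on curves, derivatives, and integrals. arXiv:2606.23036.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39.

Liu, Z. and Li, M. (2026). Optimal plug-in Gaussian processes for modelling derivatives. arXiv:2210.11626.

Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* 45.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40.

Ročková, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. *J. Amer. Statist. Assoc.* 119.

Szabó, B. (2014). On Bayesian based adaptive confidence sets for linear functionals. arXiv:1412.0459.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.

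van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37.

Zhu, H. and Li, C. (2026). Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414.

## S Supplementary Material

We use two elementary bounds throughout. Let $p_f$ be the density of $N(f,I_n)$, and let $\mathcal E=\int(p_f/p_{f^*})(Y)\,\Pi(df)$. If $F\subset\{|f-f^*|\le\rho\}$, Jensen's inequality gives $\mathcal E\ge\Pi(F)\exp(\varepsilon^\top v-\rho^2/2)$ for a fixed vector $v$ with $|v|\le\rho$. Therefore
$$\mathbb P_{f^*}\big(\mathcal E<\Pi(F)e^{-\rho^2}\big)\le e^{-\rho^2/8}.\tag{S1}$$
The error of a Riemann sum is at most $1/n$ times the total variation of the integrand. Hence, for each target weight $\psi$,
$$\Big|\sqrt n\int_0^1\psi f-n^{-1/2}\psi^\top f\Big|\lesssim n^{-1/2}\|f\|_{H^1}.\tag{S2}$$

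### S.1 Delocalization and prior mass

**Proof of Lemma 1.** Let $K\ne0$ be the covariance matrix of $Z$. For $\lambda>0$ put $S=\lambda K(I+\lambda K)^{-1}$ and $D=\operatorname{tr}S$. Then $S/\lambda$ is the conditional covariance of $Z$ after each coordinate is observed with independent $N(0,1/\lambda)$ noise. Let $S'$ be the analogous matrix for $d$ consecutive terms.

For each $i\le d$, the window of length $d$ that has $j$ in position $i$ lies in $\{1,\dots,m\}$. Discarding the observations outside this window increases the conditional variance. By stationarity, $S_{jj}\le S'_{ii}$. Summing over $i$ and using Cauchy interlacing for the eigenvalues of $K$ gives
$$dS_{jj}\le\operatorname{tr}S'\le D .$$

Reweighting the law of $Z$ by $e^{-\lambda|Z|^2/2}$ produces $N(0,S/\lambda)$. The normalizing constant is $\det(I+\lambda K)^{-1/2}\le e^{-D/2}$. By the Gaussian tail bound, the probability in the lemma is at most
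$$\exp\Big(\frac{\lambda R}2-\frac D2-\frac{\lambda dy}{2D}\Big)\le\exp\Big(\frac{\lambda R}2-\sqrt{\lambda dy}\Big).$$
Take $\lambda=dy/R^2$. ∎

**Proof of Proposition 1.** By (S1) with $\rho^2=4\eta M$, we have $\mathcal E\ge e^{-5\eta M}$ with probability tending to one under $f^*=g+h$.

Extend $B$ to a maximal run $B_1,\dots,B_m$ of adjacent blocks of $\ell$ design points, with $B=B_j$ and $m\le M$. Put
$$U_i(f)=\ell^{-1/2}\sum_{x\in B_i}f(x),\qquad Z=U(f-g),\qquad R=27\sqrt\eta\,M,\qquad w=36\gamma^{-1/2}\eta^{3/4}.$$
We must show that the posterior probability of $|Z_j|>w\sqrt M$ tends to zero.

*Step 1: the case $|Z|^2>R$.* Under $\mathbb P_f$, the vector $W=U(Y-g)$ is $N(Z,I_m)$. Let $A=\{|W|^2\le m+2\sqrt\eta M\}$. Since $|U(h)|^2\le\eta M$, Chebyshev's inequality gives $\mathbb P_{f^*}(A)\to1$. If $|Z|^2>R$, then with $\lambda=\sqrt\eta\le1$,
$$\mathbb P_f(A)\le e^{\lambda(m+2\sqrt\eta M)}(1+2\lambda)^{-m/2}e^{-\lambda|Z|^2/(1+2\lambda)}\le e^{3\eta M-\sqrt\eta R/3}=e^{-6\eta M}.$$
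By Fubini's theorem, $\mathbb E_{f^*}\big[\mathbf 1_A\int_{|Z|^2>R}(p_f/p_{f^*})\,d\Pi\big]\le e^{-6\eta M}$. The lower bound on $\mathcal E$ shows that $\Pi(|Z|^2>R\mid Y)\to0$ in probability.

*Step 2: the case $|Z|^2\le R$.* We remove $g$ with a filter close to the identity. Let $L=\lfloor\sqrt M\rfloor$, and let $P$ be convolution with the weights $(L-|i|)_+/L^2$. These weights sum to one and have $\ell^2$ norm at most $L^{-1/2}$. Their Fourier transform $\widehat P$ lies in $[0,1]$.

Put $T=(I-P)^k$ with $k=\deg g+1$, taking $k=1$ if $g=0$. Then $T$ is a contraction on $\ell^2$ and annihilates the polynomial sequence $U_i(g)$. Since $0\le1-(1-\widehat P)^k\le k\widehat P$, the weights of $I-T$ have $\ell^2$ norm at most $kL^{-1/2}$.

For $kL<i\le m-kL$, the variables $Z_i'=(TZ)_i=(TU(f))_i$ are centered, Gaussian and stationary under every $\Pi_\theta$. On $F=\{|Z|^2\le R,\ |Z_j|>w\sqrt M\}$ we have, for large $n$,
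$$\sum_i(Z_i')^2\le R,\qquad |Z_j'|\ge w\sqrt M-k\sqrt{R/L}\ge w\sqrt{M/2}.$$
Lemma 1 applies with $d\ge\gamma M/2$ and gives, for every $\theta$,
$$\Pi_\theta(F)\le\exp\Big(-\frac{\gamma w^2M}{216\sqrt\eta}\Big)=e^{-6\eta M}.$$
Thus $\mathbb E_{f^*}\int_F(p_f/p_{f^*})\,d\Pi=\Pi(F)\le e^{-6\eta M}$, and $\Pi(F\mid Y)\to0$ in probability. ∎

**Proof of Proposition 2.** Part (ii) follows from adaptation with $\beta=a$ and $q=0,1$. For part (i), let $\pi(x)=\Pi(\|f-g\|_2\le x)$.

The average of $\sum_i(f-g)^2(x_i-v)$ over $v\in[0,1/n]$ is $n\|f-g\|_2^2$. By Markov's inequality and Fubini's theorem, there is a $v$ for which this sum is at most $2nx^2$ with prior probability at least $\pi(x)/2$. The vector $(f(x_i-v))_i$ has the same law as $(f(x_i))_i$, and $g$ is Lipschitz. Hence there is $C$, depending on $g$, with
$$\Pi(|f-g|^2\le Cnx^2)\ge\pi(x)/2,\qquad x\ge1/n.\tag{S3}$$

Since $L_n\to\infty$ is arbitrary in Definition 2, there is a constant $A$ such that $\delta_n=An^{-b/(2b+1)}$ satisfies $\mathbb E_g\Pi(\|f-g\|_2\le\delta_n\mid Y)\ge9/10$ for large $n$. In particular $\pi(\delta_n)>0$. Under $\mathbb P_g$, consider three events.

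- The posterior mass of this ball is at least $1/2$. This has probability at least $4/5$.
- The numerator $\int_{\|f-g\|_2\le\delta_n}(p_f/p_g)\,d\Pi$ is at most $2\pi(\delta_n)$. This has probability at least $1/2$.
- $\mathcal E\ge\frac12\pi(2\delta_n)e^{-4Cn\delta_n^2}$. This has probability tending to one, by (S1) and (S3).

For large $n$ the three events intersect, so
$$\pi(\delta_n)\ge\tfrac18\,\pi(2\delta_n)\,e^{-4Cn\delta_n^2}.$$
Since $2\delta_n\ge\delta_{n/2}$, iteration along powers of two gives $-\log\pi(\delta_n)\lesssim n^{1/(2b+1)}$. Monotonicity of $\pi$ extends this to all large $n$, and (S3) finishes the proof. ∎

### S.2 Proof of Theorem 2 and of necessity in Theorem 1

Assume $b\ge a+1/2$ and Assumption 1. Fix $s$, an integer $J\ge2$ and $\gamma\in(0,1/2)$. Set
$$w=c_0\gamma J^{-3/2},\qquad \eta=192Jw^2,\qquad \delta=\frac{w^2}{2J\log(32/\alpha)},$$
where $c_0=36^{-2}192^{-3/2}$. Then $\eta\le1$ and $36\gamma^{-1/2}\eta^{3/4}=w$.

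Write $X_t(f)=n^{-1/2}\sum_{s<x_i\le t}f(x_i)$, and define
$$\varphi_n(t,f^*)=\mathbb P_{f^*}\Big(\Pi\big(X_t(f-f^*)\le w\mid Y\big)\ge\tfrac\alpha4,\ \ \Pi\big(X_t(f-f^*)\ge-w\mid Y\big)\ge\tfrac\alpha4\Big).$$
By (S2) and Assumption 1(ii),
$$\mathbb P_{f^*}\big(\Delta_1(f^*)\in I_1\big)\le\varphi_n(t,f^*)+o(1).\tag{S4}$$
For an adaptive prior, this holds uniformly on balls of $C^a$. The posterior is continuous in total variation as a function of the data. Writing $Y=f^*+\varepsilon$ and using the reverse Fatou lemma shows that $\varphi_n(t,\cdot)$ is upper semicontinuous.

**Step 1: a spike separates the errors at nearby endpoints.** Fix a polynomial $g$. Choose $\ell$ so that $M=n/\ell$ satisfies $M\asymp n^{1/(2b+1)}$ and $\eta M\ge C_gn^{1/(2b+1)}$. This choice does not involve $t$.

Fix $t>s$ in $(\gamma,1-\gamma)$. Let $\phi$ be smooth, with $0\le\phi\le1$, $\phi=1$ on $[0,1]$ and support in $(-1,2)$. Put
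$$h(x)=\frac{8wM}{\sqrt n}\,\phi\Big(\frac{M(x-t)}J\Big),\qquad f^\circ=g+h.$$
Then $|h|^2\le\eta M$ and
$$\|h\|_{C^a}\lesssim n^{\frac{a+1}{2b+1}-\frac12}.$$
If $b>a+1/2$, let $\varrho>0$ be arbitrary. If $b=a+1/2$, let $\varrho$ be a large constant independent of $t$. In both cases $\|h\|_{C^a}\le\varrho/2$ for large $n$.

Put $t_j=t+j/M$ and $E_j=X_{t_j}(f-f^\circ)$ for $j=1,\dots,J$. Each interval $(t_{j-1},t_j]$ contains $\ell$ design points, and $X_{t_j}(h)-X_{t_{j-1}}(h)=8w$. Proposition 1 gives
$$\Pi\big(E_j-E_{j-1}\le-7w\ \text{ for } j=2,\dots,J\ \big|\ Y\big)\to1\quad\text{in }\mathbb P_{f^\circ}\text{-probability}.\tag{S5}$$

**Step 2: few of these endpoints can be covered.** Let $G$ be the set of data vectors for which the posterior probability in (S5) exceeds $1/2$. Define
$$\mathcal N_j=\Big\{y:\ \Pi(E_j\le2w\mid y)\ge\tfrac\alpha4,\ \Pi(E_j\ge-2w\mid y)\ge\tfrac\alpha4\Big\},\qquad 
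\mathcal C_j=\Big\{y:\ \Pi(|E_j|\le3w\mid y)\ge\tfrac34\Big\}.$$
The sets $G\cap\mathcal C_j$ are pairwise disjoint. Otherwise $7w\le|E_i-E_j|\le6w$ would have positive posterior probability for some $i\ne j$.

It remains to exclude coverage by a wide posterior, which corresponds to $\mathcal N_j\setminus\mathcal C_j$. Let $\psi_j=\mathbf 1_{(s,t_j]}$, fix $y$, and let $\nu_u$ be the posterior law of $E_j$ at $y+u\psi_j/\sqrt n$. Bayes' formula gives $\nu_u(dx)\propto e^{ux}\nu_0(dx)$.

Put $A=\{u:y+u\psi_j/\sqrt n\in\mathcal N_j\}$ and $\lambda=w^{-1}\log(32/\alpha)$. If $u\in A$ and $u'\le u-\lambda$, then
$$\nu_{u'}(x>3w)\le\frac{\nu_{u'}(x>3w)}{\nu_{u'}(x\le2w)}\le e^{-\lambda w}\,\frac{\nu_u(x>3w)}{\nu_u(x\le2w)}\le\frac18 .$$
In the same way, $\nu_{u'}(x<-3w)\le1/8$ if $u'\ge u+\lambda$. So every point of $A$ farther than $\lambda$ from both $\inf A$ and $\sup A$ corresponds to a data vector in $\mathcal C_j$. For every $y$, therefore,
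$$\operatorname{Leb}\{u:\ y+u\psi_j/\sqrt n\in\mathcal N_j\setminus\mathcal C_j\}\le2\lambda.\tag{S6}$$

Now suppose that $t-s<\delta$, and put $U=w/\delta$, so that $2\lambda/U=1/J$. Choose a fixed smooth $\chi$ with $0\le\chi\le1$ and $U\|\chi-\mathbf 1_{(s,t]}\|_2<1/J$. Consider the curves $f^u=f^\circ+u\chi/\sqrt n$. For large $n$, the following hold for all $u\in[0,U]$ and $j\le J$.

- $\|f^u-g\|_{C^a}\le\varrho$.
- $0\le X_{t_j}(f^u-f^\circ)\le w$, and hence $\varphi_n(t_j,f^u)\le\mathbb P_{f^u}(\mathcal N_j)$.
- The total variation distance between $\mathbb P_{f^u}$ and $\mathbb P_{f^\circ+u\psi_j/\sqrt n}$ is at most $U|\chi-\psi_j|/\sqrt n\le1/J$.
- $\mathbb P_{f^u}(G^c)\le e^{U^2/2}\,\mathbb P_{f^\circ}(G^c)^{1/2}=o(1)$, by the Cauchy–Schwarz inequality.

Use the inclusion $\mathcal N_j\subset(G\cap\mathcal C_j)\cup(\mathcal N_j\setminus\mathcal C_j)\cup G^c$, and average over $j$ and $u$. The first set contributes at most $1/J$, by disjointness. The second contributes at most $2/J$, by (S6) and the total variation bound. Define
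$$\omega_n(t)=\inf\{\varphi_n(t,f^*):f^*\in c^a,\ \|f^*-g\|_{C^a}\le\varrho\}.$$
We have shown that, for every $t$ in $\mathcal T=(s,s+\delta)\cap(\gamma,1-\gamma)$,
$$\limsup_{n\to\infty}\frac1J\sum_{j=1}^J\omega_n(t+j/M)\le\frac3J.\tag{S7}$$

**Step 3: fixing the endpoint.** The function $\omega_n$ is piecewise constant with values in $[0,1]$. Translating it by $j/M$ changes its integral over an interval $\mathcal T'\subset\mathcal T$ by $O(J/M)$. Fatou's lemma, its reverse and (S7) give
$$\int_{\mathcal T'}\liminf_n\omega_n\le\limsup_n\int_{\mathcal T'}\omega_n\le\frac3J\operatorname{Leb}(\mathcal T').$$
By Lebesgue differentiation, $\liminf_n\omega_n(t)\le3/J$ for almost every $t\in\mathcal T$.

Take $g=0$, $s=1/2$ and $\gamma=1/4$. By Proposition 2 and (S4), every adaptive prior has an interval and a ball on which the left side of (1) is at most $3/J$. Since $J$ is arbitrary, the assertions of Theorem 1 for $b\ge a+1/2$ follow.

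**Step 4: fixing the curve.** Let $b>a+1/2$. Discard one null set of endpoints for all $J$, all rational $\gamma$ and $\varrho$, and all $g$ with rational coefficients. For each remaining $t\in\mathcal T$, the sets
$$\bigcup_{n\ge k}\{f^*\in c^a:\ \varphi_n(t,f^*)<3/J+1/k\},\qquad k\ge1,$$
are open by semicontinuity and dense by Step 3. Baire's theorem and (S4) show that, generically, the lower limit of the coverage is at most $3/J$.

Choose a rational $\gamma$ with $\frac12\min(t,1-t)\le\gamma<\min(t,1-t)$. Since $\delta=c_\alpha\gamma^2J^{-4}$ for a constant $c_\alpha>0$, the largest $J$ with $t-s<\delta$ gives Theorem 2(ii). If no $J\ge2$ qualifies, the bound is trivial for large $C_\alpha$.

**Step 5: failure of the normal limit.** Take $J=2$, with no restriction on $t-s$. Let $d_n(t)$ be the Kolmogorov distance between the posterior law of $\xi_t=X_t(f-Y)$ and $N(0,t-s)$. The variance of $X_{t_2}(\varepsilon)-X_{t_1}(\varepsilon)$ is $1/M$. Under $\mathbb P_{f^\circ}$, (S5) therefore gives
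$$\Pi(\xi_{t_1}\le0\mid Y)\le\Pi(\xi_{t_2}\le-6w\mid Y)+o_P(1).$$
Hence $d_n(t_1)+d_n(t_2)\ge\frac12-\Phi(-6w)-o_P(1)$, where $\Phi$ is the standard normal distribution function.

Replace $\varphi_n(t,f^*)$ by $1-\mathbb E_{f^*}d_n(t)$. This is continuous in $f^*$, and continuous in $t$ between design points, so the associated $\omega_n$ is measurable. It satisfies (S7) on $(s,1)\cap(\gamma,1-\gamma)$ with a right side smaller than one. Steps 3 and 4 give $\limsup_n\mathbb E_{f^*}d_n(t)>0$ for almost every $t$ and generic $f^*$. By (S2) and Assumption 1(ii), this is Theorem 2(i). ∎

### S.3 Proof of Theorem 3

**Preliminaries.** Let $K=(C(x_i-x_l))_{i,l\le n}$. Let $\mathbb H=H^\mu(\mathbb R)$ be the reproducing kernel Hilbert space of $C$. Put
$$N_j=(n\tau_j)^{1/(2\mu)}=2^jn^{1/(2b+1)},\quad Q_j=(I+\tau_jK)^{-1},\quad S_j=I-Q_j,\quad D_j=\log\det(I+\tau_jK).$$
We use the variational formula
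$$Q_j[v]=\min_{F\in\mathbb H}\big\{|v-F|^2+nN_j^{-2\mu}\|F\|_{\mathbb H}^2\big\},\tag{S8}$$
and write $A_jv$ for the minimizer. Given $j$ and $Y$, the anchor is $A_jY+\xi_j$, where $\xi_j$ is a centered Gaussian process whose law does not depend on $Y$.

The $i$th eigenvalue of $K$ is of order $ni^{-2\mu}$, uniformly in $i\le n$. Indeed, these eigenvalues are the squared singular values of the evaluation map $\mathbb H\to\mathbb R^n$. Piecewise polynomial approximation on $i$ equal intervals has squared sampled error $\lesssim(n/i)\,i^{1-2\mu}\|F\|_{\mathbb H}^2$, which gives the upper bound. The span of $i$ disjoint bumps of width $\asymp1/i$, centered at design points, gives the lower bound. Consequently, for some $C_1$,
$$\operatorname{tr}S_j^2\le D_j\lesssim N_j,\qquad D_j-\operatorname{tr}S_j\ge\tfrac12\operatorname{tr}S_j^2\gtrsim\min(N_j,n),\qquad D_j\ge3n\ \text{ if }N_j>C_1n.\tag{S9}$$

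Let $F$ lie in a ball of $C^\beta$ with $1\le\beta\le b$, allowing Lipschitz functions when $\beta=1$. Extend it with compact support and apply a smooth frequency cutoff at $N$. The result $F_N$ satisfies $\|(F_N-F)^{(q)}\|_\infty\lesssim N^{q-\beta}$ for $q<\beta$, and $\|F_N\|_{\mathbb H}\lesssim N^{\mu-\beta}$. For an indicator, smooth each jump over width $1/N_j$, or between adjacent design points if $N_j>n$. Substitution in (S8) gives
$$Q_j[F]\lesssim nN_j^{-2\beta},\qquad Q_j[\mathbf 1_{(s,t]}]\lesssim\min\{n/N_j,\ (n/N_j)^{2\mu}\}.\tag{S10}$$

For $F\in\mathbb H$, $q\le r$ and $1\le N=o(n)$,
$$\|F^{(q)}\|_2^2+N^{-1}\|F^{(q)}\|_\infty^2\lesssim N^{2q}\big(|F|^2/n+N^{-2\mu}\|F\|_{\mathbb H}^2\big).\tag{S11}$$
With $\|F\|_2^2$ in place of $|F|^2/n$, this is the Gagliardo–Nirenberg inequality. To make the replacement, use $\|F\|_2^2\lesssim|F|^2/n+\|F'\|_2^2/n^2$ and absorb the last term by the case $q=1$.

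The posterior weight of $j$ is proportional to $2^{-j}e^{-\Lambda_j/2}$, where $\Lambda_j=Q_j[Y]+D_j$. Call $j$ *admissible* if
$$\Lambda_j\le\Lambda_k+2\log(2^{k+1}n)\quad\text{for all }k.$$
Every other $j$ has $e^{-\Lambda_j/2}\le n^{-1}\sum_k2^{-k-1}e^{-\Lambda_k/2}$. The inadmissible indices therefore have posterior mass at most $1/n$, for every data vector. Note also that $\log(2^{k+1}n)\lesssim N_k$.

**Proof of (i).** Let $f^*$ lie in a ball of $C^\beta$, and put $N_*=n^{1/(2\beta+1)}\ge N_0$. We have
$$\Lambda_j-|\varepsilon|^2=Q_j[f^*]+2\varepsilon^\top Q_jf^*-S_j[\varepsilon]+D_j.$$
By Chebyshev's inequality and a union bound, with probability $1-O(N_0^{-1/2})$ we have $|\varepsilon|^2\le2n$ and, for all $j$,
$$|S_j[\varepsilon]-\operatorname{tr}S_j|\le N_j^{3/4},\qquad|\varepsilon^\top Q_jf^*|\le N_j^{1/4}Q_j[f^*]^{1/2}.$$
On this event, (S9) shows that $\Lambda_j-|\varepsilon|^2\asymp Q_j[f^*]+N_j$ when $N_j\le C_1n$, and that $\Lambda_j-|\varepsilon|^2\ge n$ otherwise. Compare with an index $k$ such that $N_k\asymp N_*$, and use (S10). Every admissible $j$ satisfies
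$$Q_j[f^*]+N_j\lesssim N_*.\tag{S12}$$

For such $j$, the function $F=A_jf^*-f^*_{N_*}$ has $|F|^2+nN_*^{-2\mu}\|F\|_{\mathbb H}^2\lesssim N_*$. By (S11) and the approximation bound for $f^*_{N_*}$,
$$\|(A_jf^*-f^*)^{(q)}\|_2^2\lesssim N_*^{2q+1}/n=n^{-2(\beta-q)/(2\beta+1)}.$$

The variance of $\xi_j^{(q)}(x)$ is the supremum of $F^{(q)}(x)^2$ over $|F|^2+nN_j^{-2\mu}\|F\|_{\mathbb H}^2\le1$. By (S11), it is $O(N_j^{2q+1}/n)$. The variance of $(A_j\varepsilon)^{(q)}(x)$ is no larger. This is because, under the $j$th prior, $(f-A_jf)-A_j\varepsilon$ has the law of $\xi_j$ and its two terms are independent. These variance bounds sum to $O(N_*^{2q+1}/n)$ over the indices with $N_j\lesssim N_*$. Markov's inequality proves (i).

By (i) and (S2), we may now replace integrals by Riemann sums. Given $j$ and $Y$,
$$n^{-1/2}\psi^\top(f-Y)\sim N\Big(-\frac{\psi^\top Q_jY}{\sqrt n},\ \frac{|\psi|^2-Q_j[\psi]}n\Big).\tag{S13}$$
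By (S10), the variance tends to $\|\psi\|_2^2$ uniformly in $j$. Also $n^{-1/2}\psi^\top\varepsilon$ converges in law to $N(0,\|\psi\|_2^2)$. Both claims in (ii) therefore follow once $\psi^\top Q_jY=o_P(\sqrt n)$ uniformly over admissible $j$.

**Proof of (iii), and of (ii) for $p\ge2$.** The matrices $Q_k$ decrease to zero. If $j$ is admissible and $k\ge j$, then
$$(Q_k-Q_{k+1})[Y]\le(Q_j-Q_{k+1})[Y]\le\Lambda_j-\Lambda_{k+1}+D_{k+1}\lesssim N_k.$$
Telescoping and the Cauchy–Schwarz inequality give, for every data vector,
$$|\psi^\top Q_jY|\lesssim\sum_{k\ge j}\big(N_kQ_k[\psi]\big)^{1/2}.\tag{S14}$$
For Lipschitz $\psi$, (S10) bounds the sum by $O(\sqrt{n/N_0})$. This proves (ii) for $p\ge2$. For an indicator, the $O(\log n)$ terms with $N_k\le n$ are each $O(\sqrt n)$, and the remaining terms sum to $O(\sqrt n)$. This proves (iii).

**Proof of (ii) for $p=1$.** Subtracting a Lipschitz function, which (S14) handles, we may assume that $\psi$ has bounded variation and compact support in $(0,1)$. It still satisfies $Q_j[\psi]\lesssim n/N_j$. The noise is negligible because $\sum_j\operatorname{Var}(\psi^\top Q_j\varepsilon)\lesssim n/N_0$. In view of (S12), it suffices to prove, for $N=N_j\le n$,
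$$|\psi^\top Q_jf^*|\lesssim nN^{-a-1}+\sqrt n\,N^{-a}+1.\tag{S15}$$
Indeed, $N\ge n^{1/(2b+1)}$, so the right side is $o(\sqrt n)$ when $b<a+1/2$.

Extend $\tau_jK$ to a convolution operator $\mathcal K$ on the lattice $\mathbb Z/n$. Its symbol is
$$V(\omega)=N^{2\mu}\sum_{l\in\mathbb Z}\big(1+(\omega+2\pi nl)^2\big)^{-\mu}.$$
Write $\langle\omega\rangle=(1+\omega^2)^{1/2}$. Termwise differentiation gives $|V^{(k)}|\lesssim\langle\omega\rangle^{-k}V$ on $|\omega|\le\pi n$, for each fixed $k$. Hence the symbol $\sigma=(1+V)^{-1}$ satisfies
$$|\sigma^{(k)}(\omega)|\lesssim\langle\omega\rangle^{-k}\min\{1,(\langle\omega\rangle/N)^{2\mu}\},\qquad|\omega|\le\pi n.\tag{S16}$$
Fix $k>2\mu+1$ and integrate by parts $k$ times. The convolution weight of $(I+\mathcal K)^{-1}$ at lag $x\neq0$ is then $O(n^{-1}N^{-2\mu}|x|^{-k})$.

Split $u=(I+\mathcal K)^{-1}\psi$ into its restriction $u_{\rm in}$ to the design and the remainder $u_{\rm out}$. The support of $\psi$ is separated from $0$ and $1$, so $|u_{\rm out}(x)|\lesssim N^{-2\mu}(1+|x|)^{-k}$. Since $N^{2\mu}\ge n$ and $V\lesssim N^{2\mu}$,
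$$\|u_{\rm out}\|_{\ell^1}\lesssim1,\qquad \mathcal K[u_{\rm out}]\lesssim1.$$
Let $z$ be the restriction of $\mathcal Ku_{\rm out}$ to the design. Then $Q_j\psi=u_{\rm in}+Q_jz$. Taking $F=\tau_j\sum_xu_{\rm out}(x)C(\cdot-x)$ in (S8) gives $Q_j[z]\le\mathcal K[u_{\rm out}]\lesssim1$.

Extend $f^*$ to $\mathbb R$, and take its Littlewood–Paley pieces $F_\Omega$, $\Omega=1,2,4,\dots$. They satisfy $\sup_{\mathbb R}|F_\Omega|\lesssim\Omega^{-a}$. Their spectra lie in $\Omega/2\le|\omega|\le2\Omega$, or in $|\omega|\le2$ when $\Omega=1$. The pieces with $\Omega>n$ contribute $O(n^{1-a})$ to $u_{\rm in}^\top f^*$, because $|u|\le|\psi|\lesssim\sqrt n$. Therefore
$$\psi^\top Q_jf^*=\sum_{\Omega\le n}\psi^\top(I+\mathcal K)^{-1}F_\Omega+O\big(1+Q_j[f^*]^{1/2}\big).$$

The term with $\Omega=1$ is $O(nN^{-2\mu})=O(1)$, by (S16). For $2\le\Omega\le n$, multiply $\sigma(\omega)/(1-e^{-\mathrm i\omega/n})$ by a smooth cutoff that equals one on the spectrum of $F_\Omega$ and is supported in $\Omega/3\le|\omega|\le3\Omega$. By (S16) with $k\le2$, the resulting convolution weights have $\ell^1$ norm $\lesssim(n/\Omega)\min\{1,(\Omega/N)^{2\mu}\}$. Summation by parts moves the remaining first difference onto $\psi$, which has bounded variation. Thus
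$$|\psi^\top(I+\mathcal K)^{-1}F_\Omega|\lesssim n\,\Omega^{-a-1}\min\{1,(\Omega/N)^{2\mu}\}.$$
Since $2\mu>a+1$, the sum over $\Omega$ is $O(nN^{-a-1})$. Together with (S10), this proves (S15).

**Proof of (iv).** Let $\psi=\mathbf 1_{(s,t]}$, and choose exponents with
$$\frac1{2b+1}<e_1<e_2<\frac1{2a+2}.$$
Let $M$ range over the numbers $n/2^i$ in $[n^{e_1},n^{e_2}]$. There are $\asymp\log n$ of them. Fix an integer $k>b$ and a smooth $\phi\ge0$, supported in $(-1,0)$, with integral one. For a small constant $c_1>0$, put
$$h_M(x)=\frac{c_1M}{\sqrt n}\sum_{l=0}^k(-1)^l\binom kl\phi\big(M(x-t)-l\big),\qquad h=\sum_Mh_M.$$
Then $\|h\|_{C^a}\to0$. Only the terms with $l=0$ meet $(s,t]$. Hence $\psi^\top h\ge c_2\sqrt n\log n$ for some $c_2>0$ and all large $n$.

We have $|h_M|^2\lesssim c_1^2M$. Since $1/M$ is a multiple of $1/n$, the functional $h_M^\top f$ is a combination of $k$th differences of $f$ at lag $1/M$, with total weight $O(c_1\sqrt n)$. Under the covariance $C$, each difference has variance
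$$\frac1{2\pi}\int|1-e^{\mathrm i\omega/M}|^{2k}(1+\omega^2)^{-\mu}\,d\omega\lesssim M^{-2b}.$$
Thus $K[h_M]\lesssim c_1^2nM^{-2b}$. Using $S_j\le I$ and $S_j\le\tau_jK$, we obtain
$$K[h]=o(N_0),\qquad S_j[h]^{1/2}\lesssim c_1\sum_M\min\big\{M^{1/2},\,N_j^{1/2}(N_j/M)^b\big\}\lesssim c_1N_j^{1/2}.\tag{S17}$$

Let $f^*=g+h$, where $g$ is a polynomial on $[0,1]$ extended to an element of $\mathbb H$. By (S8), $Q_j[g]=O(1)$ and $\|g-A_jg\|_{\mathbb H}=O(1)$. Hence $|h^\top Q_jg|\lesssim K[h]^{1/2}$. In the expansion
$$\Lambda_j-|h+\varepsilon|^2=Q_j[g]+2g^\top Q_j(h+\varepsilon)-S_j[h+\varepsilon]+D_j,$$
every random term has variance $O(N_j)$. With probability tending to one, therefore, for all $j$,
$$\Lambda_j-|h+\varepsilon|^2=D_j-\operatorname{tr}S_j-S_j[h]+O(N_j^{3/4}).$$
Choose $c_1$ small, independently of $g$. By (S9) and (S17), this expression is of order $N_j$ for $N_j\le C_1n$. For larger $N_j$ it is at least $n$, on the event $|h+\varepsilon|^2\le2n$. Comparison with the index $0$ shows that the admissible $j$ are bounded by a constant.

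For these $j$, the identity $S_j=Q_j\tau_jK$ and the Cauchy–Schwarz inequality give
$$|\psi^\top S_jh|^2\le Q_j[\psi]\,\tau_jK[h]=o(n).$$
Also $\psi^\top Q_jg=o(\sqrt n)$ and $\psi^\top S_j\varepsilon=O_P(\sqrt n)$. So the conditional posterior mean of $n^{-1/2}\psi^\top(f-f^*)$ is $-n^{-1/2}\psi^\top h+O_P(1)$, and its variance is at most one. It follows that
$$\varphi_n^*(f^*)=\mathbb E_{f^*}\Pi\big(n^{-1/2}\psi^\top(f-f^*)\ge-\tfrac12c_2\log n\ \big|\ Y\big)$$
tends to zero along the sequence $f^*=g+h$, which converges to $g$ in $c^a$.

Each $\varphi_n^*$ is upper semicontinuous, and the polynomials are dense in $c^a$. The Baire argument of Section S.2 gives $\liminf_n\varphi_n^*(f^*)=0$ for generic $f^*$. By (i) and (S2), this proves (iv) with $c=c_2/3$. ∎
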